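# No Time for Jitter: Monitorability of Deterministic Timed Automata under Delayed Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitorability asks whether observing a running system can ever settle a specification. Grosen, Kauffman, Larsen, and Zimmermann proved it decidable for deterministic timed Muller automata when the monitor sees exact timestamps. We determine how far this extends to monitors that receive events in order but late, after an unknown constant latency from a bounded interval plus a bounded jitter.

For every fixed rational jitter bound $\varepsilon>0$, weak and strong monitorability are undecidable, already for deterministic safety automata with two clocks and for MITL. If $\varepsilon$ is a positive integer, one clock suffices. Without jitter, and with rational latency bounds, strong monitorability of deterministic timed Muller automata is decidable, whereas weak monitorability is decidable exactly when the latency interval is shorter than one time unit.

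Finally, we study how much jitter a deterministic specification tolerates. Approximating this value is ExpSpace-complete, and the value can be irrational.

## 1 Introduction

An online monitor reports $\top$ once its observations guarantee a property, $\bot$ once they exclude it, and $?$ until then. Some properties keep the monitor at $?$ forever, and one would like to know this before deploying it. A property is *weakly monitorable* if some observation yields a conclusive verdict. It is *strongly monitorable* if every observation can be extended to one that does.

Grosen et al. [14] studied these notions for real-time properties. They showed that both are undecidable for nondeterministic timed Büchi automata and decidable for deterministic timed Muller automata (DTMA). For DTMA, they also compute how many events and how much time a verdict requires. These results assume that the monitor knows exactly when each event happened.

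In practice, events reach the monitor through a channel that delays them. Fränzle et al. [11] model the delay as an unknown constant *latency* in an interval $[\ell,u]$, plus a *jitter* in $[0,\varepsilon]$ that varies from event to event. They show that verdicts can still be computed exactly, using zones.

The channel does change which properties are worth monitoring. Consider "no grant is issued between four and five seconds after the preceding request". In the middle of an execution, the distance between two events is known only up to $\pm\varepsilon$. So a request and a grant prove a violation only if their observed distance lies in $[4+\varepsilon,5-\varepsilon]$, which requires $\varepsilon\le 1/2$. As monitoring remains effective under delay, one may hope that the monitorability test for DTMA does too, at least for small jitter.

**Our Contribution.** We show that it does not, and we classify all channels with rational parameters. For properties given by DTMA, the picture is as follows. One time unit is the unit in which the integer constants of the automaton are expressed.

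| | $\varepsilon=0$, $u-\ell<1$ | $\varepsilon=0$, $u-\ell\ge1$ | $\varepsilon>0$ |
|---|---|---|---|
| weak monitorability | decidable | undecidable | undecidable |
| strong monitorability | decidable | decidable | undecidable |

The result of [14] is the case $\ell=u=\varepsilon=0$. Each undecidability entry holds for every single fixed channel in its column.

Our main result is the last column (Theorem 1). It holds for deterministic safety automata with two clocks, however small $\varepsilon$ is, and for Metric Interval Temporal Logic (MITL). For integer $\varepsilon$, it holds with one clock. All properties in the reduction are strongly monitorable from exact timestamps, so jitter alone causes the undecidability. It also destroys every computable bound on the number of events or the time needed for a verdict (Corollary 1).

The difficulty is that the usual encodings of computations copy events at exact distances, and a guard cannot test an exact distance through a jittery channel. We instead arrange $N$ imprecise measurements in a cycle, so that their errors add up to the integer $N\varepsilon$.

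We then ask for the largest jitter under which a DTMA property is monitorable. Approximating it is ExpSpace-complete (Theorem 4). So the undecidability under jitter is confined to the critical value. This value need not be rational: for one automaton with three clocks it is $(5-\sqrt{17})/4$ (Theorem 5).

## 2 Preliminaries

A timed word is a sequence $(\sigma_1,\tau_1)(\sigma_2,\tau_2)\cdots$ of *events*, with letters from a finite alphabet $\Sigma$ and nondecreasing timestamps in $\mathbb R_{\ge0}$. In infinite words, time diverges. We write $\tau(\rho)$ for the last timestamp of a finite word $\rho$, and set $\tau(\rho)=0$ if $\rho$ is empty.

**Timed Automata.** We use the automata of Alur and Dill [1]. Transitions read a letter, compare clocks with natural numbers, and reset clocks. Numbers are written in binary. Deterministic automata are assumed complete, so each word has exactly one run.

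A DTMA accepts if the set of locations visited infinitely often belongs to a given table. A *deterministic safety automaton* accepts if it never enters a designated sink $\mathit{err}$. Its complement is the DTMA with table $\{\{\mathit{err}\}\}$. Monitorability is invariant under complement, so we treat safety automata as special DTMA.

**Logic.** MITL [2] is built from letters, Boolean connectives, and the operators $X_I$ and $U_I$, where $I$ is a nonsingular interval with endpoints in $\mathbb N\cup\{\infty\}$. We use the pointwise semantics with nonstrict until, as in [11, 14].

**Monitoring.** A *channel* is a triple $D=(\ell,u,\varepsilon)$ of nonnegative reals with $\ell\le u$. It is *rational* if all three are. An *observation* is a pair $(\rho,t)$, where $\rho=(\sigma_1,t_1)\cdots(\sigma_m,t_m)$ has all timestamps at least $\ell$, and $t\ge\tau(\rho)$ is the current time. The following is the verdict function of [11], with the events still in transit counted as part of the future.

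**Definition 1 (Verdicts under Delay).** A *ground truth* of $\rho$ with latency $\delta\in[\ell,u]$ is a timed word $(\sigma_1,\tau_1)\cdots(\sigma_m,\tau_m)$ with $t_i-\tau_i\in[\delta,\delta+\varepsilon]$ for all $i$. An infinite timed word *explains* $(\rho,t)$ if, for some $\delta\in[\ell,u]$, it begins with such a ground truth and its next event occurs no earlier than $t-\delta-\varepsilon$.

The verdict of $(\rho,t)$ for a property $\varphi$ is $\top$ if all explanations are in $\varphi$, $\bot$ if none is, and $?$ otherwise. In the first two cases, the observation is *conclusive*.

Every observation has an explanation. In a ground truth, the distance between any two events differs from their observed distance by at most $\varepsilon$.

**Monitorability.** An observation $(\rho',t')$ *extends* $(\rho,t)$ if $t'\ge t$ and $\rho'$ is $\rho$ followed by zero or more events with timestamps at least $t$.

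**Definition 2 (Monitorability under Delay).** A property is *weakly $D$-monitorable* if some observation is conclusive. It is *strongly $D$-monitorable* if every observation has a conclusive extension.

For $D=(0,0,0)$, these notions are equivalent to those of [14].

**Remark 1.** Extending an observation or decreasing $\varepsilon$ can only remove explanations. Hence both operations preserve conclusive verdicts, and decreasing $\varepsilon$ preserves both kinds of monitorability.

**Tilings.** A *tile set* is a finite set $\Gamma$ of squares with colored sides, where one color is called blank. A *row* is a nonempty word over $\Gamma$ in which touching sides agree and the leftmost and rightmost sides are blank. When rows occur in timed words, the last tile of each row carries a mark.

A *candidate* is a nonempty sequence of rows such that the top sides of the first row and the bottom sides of the last row are blank. It is a *solution* if all rows have the same length and every tile outside the first row fits below the tile above it. We use the standard encoding of machine configurations as rows (see [10, 13]).

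**Proposition 1.** *From a deterministic Turing machine, one can construct in polynomial time a tile set that has a solution if and only if the machine halts on the empty tape. If it halts using $s$ cells, there is a solution of width $O(s)$.*

Copies of a solution can be placed side by side or on top of each other. We also assume that candidates exist with any number $h\ge2$ of rows, of any lengths. To ensure this, add one tile that is blank except at the bottom and one that is blank except at the top, using two fresh colors. Neither can occur in a solution.

## 3 Monitorability under Jitter

In this section, we prove our main result.

**Theorem 1.** *Fix a rational channel $D=(\ell,u,\varepsilon)$ with $\varepsilon>0$. Weak and strong $D$-monitorability are undecidable for properties given by*

1. *deterministic safety automata with two clocks,*
2. *MITL formulas, and*
3. *deterministic safety automata with one clock, provided that $\varepsilon$ is an integer.*

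Intuitively, an observation presents a candidate, and its ground truths try to refute it. A ground truth points to a position in a row by placing the events before it early and the remaining events late. The automaton reads off these pointers and compares the tiles they indicate.

Fix an integer $N\ge3$ such that $N\varepsilon$ is an integer, and put
$$n=N-2,\qquad C=N(1+2\varepsilon),\qquad P=C+\varepsilon .$$
Note that $C$ is an integer. Given a tile set $\Gamma$, we define a property $\varphi_\Gamma$.

**Certificates.** A *block* is a word $a^n\,b\,c\,r$, where $r$ is a row whose length $m$ is a multiple of $2N$. Its *body* is $b\,c\,r$. We write $e_0$ for the event $c$ and $e_1,\dots,e_m$ for the tiles. A *certificate* is a word
$$\vdash B_1\cdots B_h\dashv$$
with $h\ge N$ blocks whose rows form a candidate. The letters of $B_j$ are annotated with $j \bmod N$, and the $k$-th tile of a row with $k\bmod 2N$. We suppress these annotations. Being a certificate is a regular property of the letters alone, and different occurrences of certificates in a word are disjoint.

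**Conflicts.** Let $k$ and $k'$ be positions in consecutive rows $r$ and $r'$. Let $d\in\{-N+1,\dots,N\}$ be congruent to $k'-k$ modulo $2N$. The pair $(k,k')$ is a *conflict* if $d=N$, or if $r'$ has a position $k'-d$ whose tile does not fit below the $k$-th tile of $r$. This depends only on the letter at $k$ and the letters within distance $N$ of $k'$. If $|k'-k|<N$, then $k'-d=k$.

**Faults and Flags.** In a timed certificate, a *fault* is

- **(F1)** an $a$ or $b$ that occurs less than one time unit after the preceding event, or
- **(F2)** the last tile of a block, if it occurs more than $n+N\varepsilon$ after the first $a$ of that block.

A *flag* is a $c$ that is simultaneous with the preceding $b$.

**Audits.** Consider $N$ consecutive blocks of a certificate, numbered $0,\dots,N-1$, with row lengths $m_0,\dots,m_{N-1}$. They form a *successful audit* if the following hold.

- **(A1)** In the body of each block $i$, exactly one delay between consecutive events is positive. It lies between $e_{k_i-1}$ and $e_{k_i}$ for some $1\le k_i\le m_i$. We call $k_i$ the *cut*, and write $\alpha_i<\beta_i$ for the two timestamps in the body.
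- **(A2)** For each $i$, reading $i+1$ modulo $N$, we have $k_i=m_i$, or $k_{i+1}=1$, or the inequality $L_i$, where
$$L_i:\ \alpha_{i+1}-\beta_i\le C\quad(i<N-1),\qquad L_{N-1}:\ \beta_{N-1}-\alpha_0\ge (N-1)C+N\varepsilon .$$
- **(A3)** For some $i<N-1$, the pair $(k_i,k_{i+1})$ is a conflict.

A certificate is *refuted* if it has a fault that none of its flags precedes, or if the block containing its first flag begins a successful audit. We define

> $\varphi_\Gamma$: every certificate occurring in the word is refuted.

Certificates without faults and flags exist, and they are not refuted. Appending one to any finite word violates $\varphi_\Gamma$. Thus the verdict $\top$ never occurs, and $\varphi_\Gamma$ is strongly monitorable from exact timestamps.

We first show that a solution can be presented so that no ground truth refutes it. There is even some room to spare, which we use in Section 5.

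**Lemma 1.** *Suppose $\Gamma$ has a solution with at least $N$ rows whose width $m$ is a multiple of $2N$. Let $\eta=\varepsilon/(4m)$. Then $\varphi_\Gamma$ is strongly $(\ell,u,\varepsilon+\eta)$-monitorable.*

*Proof.* Put $\varepsilon'=\varepsilon+\eta$. Extend a given observation by the certificate for the solution, timed as follows.

- The first block starts $1+\varepsilon'$ after $\vdash$, and consecutive blocks start $P$ apart.
- Within a block, the events $a^nb$ are spaced $1+\varepsilon'$ apart.
- The event $e_k$ is observed $2k\eta$ after $b$, for $0\le k\le m$.

A block lasts $n(1+\varepsilon')+\varepsilon/2$. By the choice of $C$, the pause between blocks is at least $1+\varepsilon'$. We show that no ground truth refutes this certificate, so that the verdict is $\bot$.

Distances change by at most $\varepsilon'$, so there is no fault (F1). There is no fault (F2) either, since a block lasts at most
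$$n(1+\varepsilon')+\varepsilon/2+\varepsilon'=n+(N-1)\varepsilon+(N-1)\eta+\varepsilon/2\le n+N\varepsilon .$$

Now suppose that $N$ consecutive blocks satisfy (A1) and (A2). We claim that $k_{i+1}\le k_i+1$ for all $i$ modulo $N$. This is clear if $k_i=m$ or $k_{i+1}=1$. Otherwise, $L_i$ holds. For $i<N-1$, it gives
$$C\ \ge\ \alpha_{i+1}-\beta_i\ \ge\ P+2\eta(k_{i+1}-1-k_i)-\varepsilon' ,$$
and for $i=N-1$, it gives
$$(N-1)C+N\varepsilon\ \le\ \beta_{N-1}-\alpha_0\ \le\ (N-1)P-2\eta(k_0-1-k_{N-1})+\varepsilon' .$$
Both simplify to $2\eta(k_{i+1}-1-k_i)\le\eta$. The cuts are integers, so the claim follows.

Going around the cycle, we get $|k_i-k_j|<N$ for all $i,j$. As the rows form a solution, no pair $(k_i,k_{i+1})$ is a conflict. So (A3) fails. ∎

For the converse, we have to deal with arbitrary observed timings.

**Lemma 2.** *Every observation that is conclusive for $\varphi_\Gamma$ under $(\ell,u,\varepsilon)$ contains a certificate without faults whose rows form a solution.*

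*Proof.* The verdict must be $\bot$. We only use the latency $\ell$, so we subtract $\ell$ from all observed timestamps.

A *retiming* of a certificate moves each of its events back by an amount in $[0,\varepsilon]$, keeps the timestamps nondecreasing, and leaves $\vdash$ in place. Choosing a retiming for every certificate in the observation, and leaving all other events in place, gives a ground truth. If every certificate had a refuted retiming, we could continue the resulting ground truth with $\vdash^\omega$ and obtain an explanation in $\varphi_\Gamma$. So some certificate has no refuted retiming. We fix it and show that it is as required.

*Step 1: No retiming has a fault.* The first $a$ is observed strictly after $\vdash$, as otherwise the observed timing itself would be refuted. Hence there is a strictly increasing retiming: move the events after $\vdash$ back by tiny, strictly decreasing amounts.

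Retimings form a convex set, and faults are defined by strict inequalities. If some retiming had a fault, then moving it slightly towards the strictly increasing one would keep the fault and remove all flags. The result would be refuted.

*Step 2: Each body is observed within an interval of length $\varepsilon$.* Consider an $a$ or $b$ whose predecessor is observed at time $s$. Keep all events up to that predecessor in place, and move each later event from its time $t$ to $\max(s,t-\varepsilon)$. No fault arises. So every $a$ and $b$ is observed at least $1+\varepsilon$ after its predecessor.

We may therefore move just the first $a$ of a block back by $\varepsilon$. If the observed body of this block has duration $v$, the absence of (F2) gives
$$\varepsilon+n(1+\varepsilon)+v\le n+N\varepsilon .$$
As $N=n+2$, this means $v\le\varepsilon$.

*Step 3: Positions that overlap in time are not in conflict.* Take any $N$ consecutive blocks, numbered $0,\dots,N-1$, and let $s_{i,k}$ be the observed time of $e_k$ in block $i$. Choose arbitrary positions $k_i\in\{1,\dots,m_i\}$. In the body of block $i$, place the events up to $e_{k_i-1}$ at time $\alpha_i$ and the others at time $\beta_i$, where
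$$\alpha_i=s_{i,k_i-1}-\varepsilon,\qquad \beta_i=s_{i,k_i}.$$
In every earlier block, move $b$ back by $\varepsilon$. By Step 2, this is a retiming. Its first flag is in block $0$, and it satisfies (A1) with cuts $k_i$.

Define the $k$-th *cell* of block $i$ as the closed interval
$$[\,s_{i,k-1}-iP,\ s_{i,k}-iP\,],$$
except that the first cell extends to $-\infty$ and the last to $+\infty$. The cells of each block cover $\mathbb R$.

Suppose that the $N$ cells chosen by the cuts contain a common point $z$. Then (A2) holds. Indeed, assume $k_i\ne m_i$ and $k_{i+1}\neq1$. For $i<N-1$, we have
$$s_{i+1,k_{i+1}-1}-(i+1)P\le z\le s_{i,k_i}-iP ,$$
so $\alpha_{i+1}-\beta_i\le P-\varepsilon=C$. For $i=N-1$, we have
$$s_{0,k_0-1}\le z\le s_{N-1,k_{N-1}}-(N-1)P ,$$
so $\beta_{N-1}-\alpha_0\ge(N-1)P+\varepsilon=(N-1)C+N\varepsilon$.

The retiming is not refuted, so (A3) must fail. Now, a point common to cells of two consecutive blocks also lies in some cell of each other block. Consequently, *if cell $k$ of block $i$ meets cell $k'$ of block $i+1$, then $(k,k')$ is not a conflict.*

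*Step 4: The rows form a solution.* Let $r,r'$ be consecutive rows, of lengths $m,m'$. As $h\ge N$, they belong to some group of $N$ consecutive blocks, to which Step 3 applies.

Merge the $m-1$ boundaries between cells of $r$ and the $m'-1$ boundaries between cells of $r'$ into one nondecreasing list. Crossing one boundary at a time gives a sequence of pairs $(k,k')$ from $(1,1)$ to $(m,m')$, in which each step increments one coordinate. The two cells of each pair meet, because no crossed boundary exceeds an uncrossed one. So no pair is a conflict.

The difference $k'-k$ starts at $0$, changes by one in each step, and is never congruent to $N$ modulo $2N$. Thus $|k'-k|<N$ throughout. In particular $|m'-m|<N$, and since both lengths are multiples of $2N$, they are equal. Every $k\le m$ occurs in some pair. As this pair is not a conflict, the $k$-th tile of $r'$ fits below the $k$-th tile of $r$. ∎

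*Proof of Theorem 1.* If $\Gamma$ has a solution, then copying it gives one as in Lemma 1, and $\varphi_\Gamma$ is strongly $D$-monitorable by Remark 1. If $\Gamma$ has no solution, then $\varphi_\Gamma$ is not even weakly $D$-monitorable, by Lemma 2. By Proposition 1, it remains to express the property in the three formalisms.

*Two clocks.* All constants in the definition are integers. The automaton restarts at every $\vdash$, unless it is in $\mathit{err}$, and checks the shape of a certificate in its finite control.

Until the first flag, it resets $y$ at every event and $x$ at the first $a$ of every block. This detects faults and flags. At the first flag, it resets $x$ for the last time, and from then on it resets $y$ only at events of bodies. Within a body, $y$ reveals which delays are positive. At the $b$ of block $i+1$, it has the value $\alpha_{i+1}-\beta_i$. At the last tile of block $N-1$, the clock $x$ has the value $\beta_{N-1}-\alpha_0$.

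The finite control stores the outcomes of these tests and checks for conflicts. The automaton enters $\mathit{err}$ when $\dashv$ completes a certificate that is not refuted.

*MITL.* Conditions on the delay to the next event are expressed by $X_{\ge1}\mathit{true}$ and $X_{>0}\mathit{true}$. Every other timing condition bounds the time from an event to the first later event whose letter lies in a given set $S$. For $L_{N-1}$, the set $S$ consists of the last tiles with the appropriate block number modulo $N$. Such conditions are expressed by $\neg S\,U_{\le j}\,S$ or $\neg S\,U_{\ge j}\,S$ with $j>0$.

With these finitely many formulas as additional unary predicates, our definition of $\varphi_\Gamma$ is first-order over the order of positions. No modular counting is needed, thanks to the annotations. Every first-order sentence over $\omega$-words translates effectively into an LTL formula with only future operators [12]. Substituting the timing formulas for their predicates gives an MITL formula.

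*One clock.* Let $\varepsilon$ be an integer and take $N=3$. We change two definitions. In (F2), a last tile is now a fault if it occurs more than $2\varepsilon$ after the $b$ of its block. An audit now consists of just two blocks, $0$ and $1$, and (A2) is replaced by the conjunction of

- $\beta_0-\alpha_0=\beta_1-\alpha_1=\varepsilon$,
- $k_0=m_0$ or $k_1=1$ or $\alpha_1-\beta_0\le C$, and
- $k_1=m_1$ or $k_0=1$ or $\alpha_1-\beta_0\ge C$.

A single clock suffices. Before the first flag, it is reset at $\vdash$, $a$, $b$, and last tiles. From the first flag on, it is reset at all events of bodies.

Lemma 1 remains true. A body lasts at most $\varepsilon/2+\varepsilon'\le2\varepsilon$, so there are no faults. The second item gives $k_1\le k_0+1$ as before. If $\alpha_1-\beta_0\ge C$, then the first item gives
$$C+2\varepsilon\le\beta_1-\alpha_0\le P-2\eta(k_0-1-k_1)+\varepsilon' .$$
So the third item implies $k_0\le k_1+1$, and there is no conflict.

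Lemma 2 remains true as well. In Step 2, we move $b$ back by $\varepsilon$ to get $v+\varepsilon\le2\varepsilon$. In Step 3, given a common point $z$ of the two cells, let $\beta_i$ be the point of $[s_{i,k_i-1},s_{i,k_i}]$ closest to $z+iP$, and put $\alpha_i=\beta_i-\varepsilon$. By Step 2, this again gives a retiming. Here $\beta_i>z+iP$ is only possible if $k_i=1$, and $\beta_i<z+iP$ only if $k_i=m_i$. Since
$$\alpha_1-\beta_0=C+(\beta_1-z-P)-(\beta_0-z),$$
all three items hold. Steps 1 and 4 are unchanged. ∎

With exact timestamps, the number of events and the time needed for a verdict are computable for DTMA [14]. Under jitter, they cannot even be bounded.

**Corollary 1.** *Fix a rational channel $D$ with $\varepsilon>0$. No computable function bounds, for all strongly $D$-monitorable deterministic safety automata with two clocks, the least number of events in a conclusive observation. The same holds for the infimum of the times of conclusive observations.*

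*Proof.* By Lemma 2, both quantities for $\varphi_\Gamma$ are at least the minimal number of rows of a solution. The existence of a solution with a given number of rows is decidable, using a finite automaton that reads columns. So a computable bound would decide whether $\Gamma$ has a solution. ∎

## 4 Monitorability under Unknown Latency

We now turn to channels without jitter. The monitor then knows all distances between events, but not when the system was started. If this uncertainty spans a full time unit, the starting time can serve as a pointer.

**Theorem 2.** *Fix a rational channel $D=(\ell,u,0)$ with $u-\ell\ge1$. Weak $D$-monitorability is undecidable for DTMA with two clocks.*

*Proof.* Let $\Gamma$ be a tile set and $K=\lceil u-\ell\rceil+2$. Consider a timed word that begins with a candidate $r_1\cdots r_h$ followed by $\dashv$. Its *pivot* is the first tile of $r_1$ with an integer timestamp, if there is one. The word is *doomed* if the following hold.

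1. All tiles of $r_1$ up to and including the pivot occur in $[1,K]$. If there is no pivot, this applies to all of $r_1$.
2. If there is a pivot, every later tile of $r_1$ follows it after a delay in $(0,1)$.
3. If there is a pivot $g_1$, there are tile events $g_2,\dots,g_h$ such that, for all $j<h$:
   - $g_{j+1}$ is the first tile of $r_{j+1}$ that occurs exactly one time unit after $g_j$, and it fits below $g_j$;
   - $g_{j+1}$ is first in its row if and only if $g_j$ is, and likewise for being last;
   - if they are not last, their successors are also exactly one time unit apart.

Words that do not begin in this way are not doomed. Let $\psi_\Gamma$ consist of the words that are not doomed and contain infinitely many $\vdash$.

A DTMA with two clocks accepts $\psi_\Gamma$. It finds the pivot by comparing $x$ with $0,\dots,K$. Afterwards, it resets $x$ at each $g_j$ and $y$ at the successor of $g_j$.

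The verdict is never $\top$, because every finite word can be continued without $\vdash$. A finite word that is not doomed satisfies $\psi_\Gamma$ when continued with $\vdash^\omega$. Hence $(\rho,t)$ is conclusive if and only if all ground truths of $\rho$ are doomed.

Given a solution of width $m$, observe the $k$-th tile of $r_j$ at time $u+j+(k-1)/m$, and then observe $\dashv$. Every ground truth is doomed.

Conversely, suppose that all ground truths of $\rho$ are doomed. Let the tiles of $r_1$ be observed at $t_1,\dots,t_m$. Then $t_1>u$, as otherwise the latency $t_1$ would put the first event at time $0$. So every $\delta\in[\ell,u]$ yields a ground truth.

By induction on $k$, the $k$-th tile of $r_1$ is the pivot of some ground truth. Indeed, as $u-\ell\ge1$, some $\delta$ makes $t_k-\delta$ an integer. Condition 2, applied to the earlier tiles, shows that none of them then has an integer timestamp. Condition 2 also gives $t_1<\dots<t_m$.

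Next, we show by induction that for pivot $k$, the tile $g_j$ is the $k$-th tile of $r_j$. For $k=1$, this is part of Condition 3. Suppose it holds for some $k<m$. Then $r_j$ has a $(k+1)$-st tile, which is observed at $t_{k+1}+j-1$. This is strictly later than the $k$-th tile, so it is the first tile of $r_j$ at that time. Hence it is $g_j$ for pivot $k+1$.

Thus vertically adjacent tiles fit, and the case $k=m$ shows that all rows have length $m$. So $\psi_\Gamma$ is weakly $D$-monitorable if and only if $\Gamma$ has a solution. ∎

The remaining cases are decidable. The reason is that a long silence makes the clock values irrelevant.

Fix a DTMA $\mathcal A$ with largest constant $M$. Call a clock valuation *stale* if all clocks exceed $M$. From a location with a stale valuation, the locations visited depend only on the letters read and the delays between them. Let $Q_\top$ be the set of locations from which, with a stale valuation, every word is accepted. Let $Q_\bot$ be the set of those from which none is. Both sets can be computed from the region graph [1] in exponential space.

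A set of locations is *decided* if it is contained in $Q_\top$ or in $Q_\bot$. Let $\mathrm{Loc}(\rho)$ be the set of locations that $\mathcal A$ reaches on the ground truths of $\rho$. The next lemma holds for every channel.

**Lemma 3.** *If $t>\tau(\rho)+u+\varepsilon+M$, then $(\rho,t)$ is conclusive if and only if $\mathrm{Loc}(\rho)$ is decided. Consequently, with $\rho,\rho'$ ranging over observed words, $L(\mathcal A)$ is*

- *weakly $D$-monitorable if and only if some $\mathrm{Loc}(\rho)$ is decided, and*
- *strongly $D$-monitorable if and only if every $\rho$ is a prefix of some $\rho'$ with $\mathrm{Loc}(\rho')$ decided.*

*Proof.* For such $t$, an explanation consists of a ground truth and a continuation that starts when all clocks are stale. Up to a shift in time, every continuation is possible. This proves the first claim.

The two items follow because waiting preserves conclusive verdicts. For the "if" direction of the second, given $(\rho,t)$, first append an event at time $\max(t,\ell)$. ∎

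**Theorem 3.** *Given a DTMA and a rational channel $D=(\ell,u,0)$, strong $D$-monitorability is decidable. If $u-\ell<1$, then so is weak $D$-monitorability.*

*Proof.* We begin with strong monitorability. For a set $S$ of locations and a finite timed word $\nu$, let $S\nu$ be the set of locations reached by reading $\nu$ from the members of $S$ with stale clocks. Call $S$ *resolvable* if some $S\nu$ is decided. This is a reachability question for the product of $|S|$ copies of $\mathcal A$, and hence decidable.

If $\nu$ is observed after time $\tau(\rho)+u+M$, then $\mathrm{Loc}(\rho\nu)=\mathrm{Loc}(\rho)\nu$, since there is no jitter. By Lemma 3, $L(\mathcal A)$ is therefore strongly $D$-monitorable if and only if every $\mathrm{Loc}(\rho)$ is resolvable. For the "only if" direction, consider a conclusive extension of $(\rho,t)$ for a large $t$.

Subsets of resolvable sets are resolvable. So it remains to decide, for each nonresolvable $S$, whether $S\subseteq\mathrm{Loc}(\rho)$ for some $\rho$. Take one copy of $\mathcal A$ for each $q\in S$. Start each copy silently, by resetting its clocks, at some time in $[\ell,u]$ before the first letter is read. Then ask whether a common input leads every copy to its location $q$. After scaling the constants to integers, this is again reachability in a timed automaton.

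We turn to weak monitorability. If $\ell=u$, each observed word has a single ground truth, and we just test whether $Q_\top\cup Q_\bot$ is reachable. So let $0<u-\ell<1$. We claim that $L(\mathcal A)$ is weakly $D$-monitorable if and only if $\mathcal A$ reaches $Q_\top\cup Q_\bot$ on a word $\nu$ that either starts at time $0$ or has no timestamp in $\{0,\dots,M\}$. This is a reachability question with one additional clock.

Suppose $\mathrm{Loc}(\rho)$ is decided. If $\rho$ has an event at a time at most $u$, then some ground truth starts at $0$. Otherwise, all latencies in $[\ell,u]$ are possible, and all but finitely many give a ground truth without integer timestamps.

Conversely, let $\nu$ be as in the claim, with timestamps $\tau_i$. If $\nu$ starts at $0$, then $\nu$ shifted by $\ell$ has $\nu$ as its only ground truth. Otherwise, there is a $\gamma\in(0,1/2)$ such that shifting $\nu$ by at most $\gamma$ in either direction gives a timed word with the same sequence of locations.

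Since $2\gamma<1$ and $u-\ell<1$, there is an increasing bijection $f\colon\mathbb R\to\mathbb R$ with
$$f(x+1)=f(x)+1,\qquad f(-\gamma)=\ell,\qquad f(\gamma)=u .$$
The differences $f(x)-f(y)$ and $x-y$ compare in the same way with every integer. Let $\rho$ have the letters of $\nu$ and the timestamps $f(\tau_i)$. Every latency has the form $f(o)$ with $|o|\le\gamma$, and its ground truth has the timestamps $f(\tau_i)-f(o)$. It therefore visits the same locations as $\nu$ shifted by $-o$, and hence as $\nu$. So $\mathrm{Loc}(\rho)$ is decided. ∎

## 5 Jitter Tolerance

Fix $\ell\le u$. The weak (strong) *tolerance* of a property is the supremum of all $\varepsilon$ for which it is weakly (strongly) $(\ell,u,\varepsilon)$-monitorable. It tells the designer how good the channel has to be.

We phrase its approximation as the weak (strong) *gap problem*. The input consists of a DTMA and nonnegative rationals $\ell\le u$ and $\varepsilon_1<\varepsilon_2$. The answer must be "yes" if the property is weakly (strongly) monitorable under jitter $\varepsilon_2$, and "no" if it is not so under jitter $\varepsilon_1$. In the remaining case, either answer is allowed.

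**Theorem 4.** *The weak and the strong gap problem are ExpSpace-complete. Hardness holds for deterministic safety automata with one clock, $\ell=u=0$, and $\varepsilon_1=1$.*

*Proof.* For hardness, take a language in ExpSpace and an input $w$. Build a machine that halts on the empty tape if $w$ is in the language, using exponential space, and loops otherwise. Let $\Gamma$ be its tile set from Proposition 1. If $\Gamma$ has a solution, it has one with at least three rows and a width that is divisible by six and at most $2^{p(|w|)}$, for a fixed polynomial $p$.

Apply the one-clock construction of Theorem 1 with $\varepsilon=1$ and $N=3$. Its finite control stores a constant number of tiles, so it has polynomial size. If $w$ is in the language, Lemma 1 gives strong monitorability under $\varepsilon_2=1+2^{-p(|w|)-2}$. Otherwise, Lemma 2 excludes weak monitorability under $\varepsilon_1=1$.

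For membership, scale time so that $\ell,u,\varepsilon_1,\varepsilon_2$ are integers and $\varepsilon_2-\varepsilon_1\ge2$. Put $\varepsilon=\varepsilon_1+1$, and index $\mathrm{Loc}$ by the jitter. Let $\lceil\rho\rceil$ and $\lfloor\rho\rfloor$ result from rounding all timestamps. Comparing the intervals allowed for each event gives
$$\mathrm{Loc}_{\varepsilon_1}(\rho)\subseteq\mathrm{Loc}_{\varepsilon}(\lceil\rho\rceil),\qquad \mathrm{Loc}_{\varepsilon}(\lfloor\rho\rfloor)\subseteq\mathrm{Loc}_{\varepsilon_2}(\rho).$$

The algorithm evaluates the criteria of Lemma 3 for jitter $\varepsilon$, restricted to words with integer timestamps. If the property is monitorable under $\varepsilon_2$, rounding the witnesses down shows that the restricted criterion holds. Conversely, the restricted criterion implies monitorability under $\varepsilon_1$. In the weak case, this is immediate. In the strong case, given $\rho$, take integer events $\nu$ such that $\mathrm{Loc}_\varepsilon(\lceil\rho\rceil\nu)$ is decided. Then $\mathrm{Loc}_{\varepsilon_1}(\rho\nu)$ is decided too.

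To evaluate the restricted criteria, encode integer words over $\Sigma\cup\{\checkmark\}$. The timestamp of a letter is $\ell$ plus the number of ticks $\checkmark$ before it. We build a nondeterministic timed automaton $\mathcal B$, with silent transitions, that reads an encoding and guesses a ground truth.

Let $\theta$ be $\ell$ plus the time elapsed in $\mathcal B$, and let $T$ be $\ell$ plus the number of ticks read. The automaton enforces $0\le T-\theta\le\varepsilon$. For this, it uses a counter in $\{0,\dots,\varepsilon+1\}$ and a clock that is silently reset after every time unit. It silently starts $\mathcal A$ at some moment $\theta=\delta\in[\ell,u]$. From then on it may read letters of $\Sigma$, and it passes them to $\mathcal A$.

The word passed to $\mathcal A$ is a ground truth with latency $\delta$. Conversely, every ground truth arises in this way. To get from one event to the next, let time pass, read a tick whenever $T=\theta$ and more time has to pass, and read the remaining ticks on arrival. So the locations of $\mathcal A$ that are reachable on an encoding of $\rho$ are exactly those in $\mathrm{Loc}_\varepsilon(\rho)$.

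The region automaton of $\mathcal B$ has exponential size. Its subset construction is a deterministic finite automaton whose states have exponential-size descriptions and determine $\mathrm{Loc}_\varepsilon(\rho)$. The weak criterion says that a state with a decided set is reachable. The strong criterion says that such a state is reachable from every reachable state. Both can be checked in exponential space by Savitch's theorem. ∎

So a finite positive tolerance can be computed to any precision. Since all constraints involved are linear with integer coefficients, one might expect it to be rational. This is false.

**Theorem 5.** *There is a deterministic safety automaton with three clocks whose language, for every channel $D=(\ell,u,\varepsilon)$, is weakly $D$-monitorable if and only if it is strongly $D$-monitorable, if and only if $\varepsilon<(5-\sqrt{17})/4$.*

*Proof.* Consider words of the form
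$$\vdash\ b_{10}\,c_{30}\,a_{40}\ (X+Y)^*\ \dashv,\qquad\text{where } X=b_{39}\,c_{40}\,a_{40},\quad Y=b_{40}\,c_{29}\,c_{10}\,a_{40}.$$
The $a$-letters, the $b$-letters, and the $c$-letters form three *tracks*, each of which also contains $\vdash$ and $\dashv$. Such a timed word is a *schedule* if each $a_j$ comes at most $j$ time units after its predecessor on its track, and each $b_j$ and $c_j$ comes at least $j$ time units after its predecessor on its track. Here, $\dashv$ counts as $a_{10}$, $b_{40}$, and $c_{20}$.

Our property says that no factor is a schedule. A deterministic safety automaton checks this with one clock per track, restarting at each $\vdash$. The verdict is never $\top$. By Remark 1, it suffices to consider $\varepsilon>0$.

Suppose some observation is conclusive. As at the start of the proof of Lemma 2, it has a factor all of whose retimings are schedules. The first retiming in Step 2 of that proof shows that each lower bound is met with margin $\varepsilon$. Each upper bound except the first is met with margin $\varepsilon$ as well. To see this, move all events up to the preceding $a$-letter back by $\varepsilon$, but not beyond $\vdash$. That letter moves by the full $\varepsilon$, as it is observed at least $10+\varepsilon$ after $\vdash$.

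Let the factor have duration $\Lambda$ and contain $n_X$ copies of $X$ and $n_Y$ copies of $Y$. Summing along the three tracks gives
$$\begin{aligned}
\Lambda&\le 50-\varepsilon+(n_X+n_Y)(40-\varepsilon),\\
\Lambda&\ge 50+2\varepsilon+n_X(39+\varepsilon)+n_Y(40+\varepsilon),\\
\Lambda&\ge 50+2\varepsilon+n_X(40+\varepsilon)+n_Y(39+2\varepsilon).
\end{aligned}$$
Hence $n_X(1-2\varepsilon)>2\varepsilon n_Y$ and $n_Y(1-3\varepsilon)>2\varepsilon n_X$. So both counts are positive and $\varepsilon<1/3$. Multiplying the two inequalities gives $2\varepsilon^2-5\varepsilon+1>0$, and therefore $\varepsilon<(5-\sqrt{17})/4$.

Conversely, let $0<\varepsilon<(5-\sqrt{17})/4$. Then $2\varepsilon<(1-3\varepsilon)/(1-\varepsilon)<1$. Choose $\lambda$ strictly between the first two numbers, and an integer $R$ so large that $\kappa=3/R$ satisfies
$$\kappa\le\lambda-2\varepsilon,\qquad \kappa\le1-3\varepsilon-\lambda(1-\varepsilon).$$

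We build a word with rounds $0,\dots,R$, where round $0$ is $b_{10}c_{30}a_{40}$. For $r\ge1$, put $\chi_r=\lfloor\lambda r\rfloor-\lfloor\lambda(r-1)\rfloor$. Round $r$ is $X$ if $\chi_r=1$, and $Y$ if $\chi_r=0$. Writing $\{\cdot\}$ for the fractional part, define
$$A_r=r(40-\varepsilon),\quad B_r=A_r+11+\{\lambda r\}-\kappa r,\quad C_r=A_r+31-(1-\varepsilon)\{\lambda r\}-\kappa r .$$

Place $\vdash$ at time $0$. In round $r$, place the $b$-letter at $B_r$, the last $c$-letter at $C_r$, and the $a$-letter at $A_{r+1}$. If the round is $Y$, place $c_{29}$ at $C_r-10-\varepsilon$. Finally, place $\dashv$ at $A_{R+1}+10-\varepsilon$. The events are in the right order, because $B_r-A_r\in[8,12]$ and $C_r-A_r\in[27,31]$.

Using $\{\lambda r\}-\{\lambda(r-1)\}=\lambda-\chi_r$ and the bounds on $\kappa$, we obtain
$$B_r-B_{r-1}\ge40-\chi_r+\varepsilon,\qquad C_r-C_{r-1}\ge39+2\varepsilon+\chi_r(1-\varepsilon).$$
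So the lower bounds in rounds $1,\dots,R$ are met with margin $\varepsilon$. The same is immediate for round $0$ and for all upper bounds. It also holds for the lower bounds at $\dashv$, which occurs at $A_R+50-2\varepsilon$, because $B_R\le A_R+9$ and $C_R\le A_R+28$.

A shifted copy of this word can be appended to any observation, and it is a schedule in every ground truth. Thus the property is strongly $D$-monitorable. ∎

## 6 Related Work

Monitorability goes back to Pnueli and Zaks [20] and to Bauer, Leucker, and Schallhart [5]. Diekert, Muscholl, and Walukiewicz [9] settled its complexity for Büchi automata. Kauffman, Havelund, and Fischmeister [17] studied it for untimed traces sent over unreliable channels. Amara et al. [3] characterize the monitorable fragments of a timed $\mu$-calculus, for a different notion of monitorability.

The closest work is that of Grosen et al. [14] and Fränzle et al. [11]. The undecidability results of [14] are inherited from the universality problem of nondeterministic timed automata, and for those specifications the verdicts are not computable either. Ours concern specifications whose verdicts are computable. A restart letter like our $\vdash$ is also used in [14]. The channel model is from [11], which gives a sufficient condition for an observation to have no conclusive extension. Basin et al. [4] study how existing monitors can be used with imprecise timestamps. To our knowledge, the decidability of monitorability under delay has not been determined before.

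Representing a computation by events that are repeated at a fixed distance is due to Alur and Dill [1], and Theorem 2 follows that idea directly. Henzinger and Raskin [16] showed that universality of nondeterministic timed automata stays undecidable under a semantics that ignores infinitesimal perturbations. With one clock, universality over finite words is decidable [19], but silent transitions make it undecidable [18]. In our one-clock construction, jitter similarly lets a clock be reset between two observed timestamps. The maps $f$ in Theorem 3 are the time automorphisms of [6], and the rounding in Theorem 4 is in the spirit of digitization [15].

Timed games with a known jitter bound are decidable [7], and the largest admissible imprecision is computable for acyclic timed automata [8]. In both settings, the player learns the outcome of each perturbation and can react to it. A monitor never learns it.

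## 7 Conclusion

We have determined the rational channels over which monitorability of DTMA is decidable. Strong monitorability is decidable exactly when there is no jitter. Weak monitorability requires in addition that the latency is known to within less than one time unit. Under jitter, deterministic safety automata with two clocks already give undecidability. The tolerable jitter can nevertheless be approximated, and doing so is ExpSpace-complete.

Two questions remain. Our one-clock construction needs an integer jitter bound, and we do not know whether one clock suffices for every rational bound. We also do not know whether a finite tolerance is always an algebraic number.
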